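# Thompson Sampling Can Fail Forever on a Fixed Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Thompson sampling (TS) is not a no-regret algorithm for the stochastic linear bandit, even when the action set never changes and the noise model is correct. We construct one compact action set, in a fixed but very large dimension, and one parameter vector with the following property. Under standard Gaussian noise, and for every prior with a bounded, continuous, positive density, TS has a positive probability of being suboptimal by at least $1/3$ in every round. Its expected regret is therefore linear at all horizons. For Gaussian TS with any constant inflation of the posterior, a similar instance exists. The actions form an infinite tree, and the selection bias that TS creates while descending it holds one coordinate of the estimate at a wrong value.

## 1 Introduction

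TS [Tho33] draws a parameter from the posterior and plays the best action for that draw. In linear bandits its Bayesian regret is $\tilde O(d\sqrt T)$ [RVR14]. For a fixed parameter, the general guarantees require inflating the posterior standard deviation by a factor of order $\sqrt{d\log T}$ [AG13, AL17]. No inflation is needed on smooth, strongly convex action sets [AJP25].

Hamidi and Bayati [HB20a] showed that selection bias can make the regret of TS linear up to a time exponential in $d$. They later obtained this with a fixed action set [HB20b]. Related examples appear in [ZC21, Zha22]. All of these describe a long transient, and the instance must grow with the horizon. Gopalan [Gop26] notes that [HB20b] leaves longer horizons open, and asks whether ordinary TS has regret $\tilde O(d\sqrt T)$ on every fixed action set.

We answer a more basic question: on a fixed action set, does TS eventually learn? Our contributions are:

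1. On one finite-dimensional instance with a fixed action set and the correct Gaussian likelihood, TS has a positive probability of never playing a near-optimal action. This answers the question of [Gop26] negatively. It also excludes every bound $C\cdot o(T)$, however $C$ depends on the instance.

2. The same instance works for every prior with a bounded, continuous, positive density. This includes all nondegenerate Gaussian priors.

3. For each constant inflation factor, Gaussian TS fails in the same way on some instance. Hence the statement in [HB20a, §5.3] that every inflation gives a $\sqrt T$ dependence cannot hold. The optimism probability used there decays polynomially in $T$.

The dimension is enormous, the action set is infinite, and we give no useful lower bound on the failure probability. For a Gaussian prior and the correct likelihood, the Bayesian bounds force the bad parameters to form a null set. In this respect the result resembles the inconsistency theorems of [DF86], but in finite dimension.

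The idea of adding up small selection biases over many blocks comes from [HB20a]; see also [NTTZ18]. Lai and Wei [LW82] showed that adaptive least squares can be inconsistent when its smallest eigenvalue grows logarithmically; see also [KDL+21, Lat23]. Their designs are chosen to cause the failure. Here the bias has to be produced by TS itself, and renewed forever.

**Organization.** §2 states the results and §3 constructs the instance. §4 sets up an induction over time. §5 gives bounds valid at every level of the tree, and §6 computes the bias at a typical level. §7 completes the proof.

## 2 Setting and notations

Let $\mathcal X\subset\mathbb R^d$ be compact. In round $t$ the policy picks $x_t\in\mathcal X$ and observes $R_t=\langle\Theta^*,x_t\rangle+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\tau^2)$. Put
$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E\Big[\max_{x\in\mathcal X}\langle\Theta^*,x-x_t\rangle\Big].$$

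TS with prior density $\pi$ draws $\tilde\Theta_t$ from the density proportional to
$$\pi(\Theta)\exp\Big(-\tfrac12\sum_{s<t}(R_s-\langle\Theta,x_s\rangle)^2\Big)$$
and plays a maximizer of $\langle\tilde\Theta_t,x\rangle$. The likelihood is correct when $\tau=1$. Call $\pi$ *admissible* if it is bounded, continuous and positive.

**Theorem 1.** For every $\tau>0$ there are $d$, a compact set $\mathcal X\subset\{x\in\mathbb R^d:\|x\|_2\le2\}$ and a unit vector $\Theta^*$ such that, for every admissible prior,
$$\mathbb P\Big(\max_{x\in\mathcal X}\langle\Theta^*,x-x_t\rangle\ge\tfrac13\ \text{ for all }t\ge1\Big)>0 .$$
In particular $\mathrm{Regret}(T)\ge c_\pi T$ for all $T$, with $c_\pi>0$.

**Corollary 1.** The set $\mathcal X$ can be taken convex. Moreover, fix $\beta>0$ and run TS with prior $\mathcal N(0,I)$ and sampling covariance multiplied by $\beta^2$. Its regret is linear at all horizons on some instance with a fixed compact action set and standard Gaussian noise.

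*Proof.* The maximizer is almost surely unique, so passing to the convex hull changes nothing. Dividing the rewards by $\beta$ turns the inflated algorithm into TS with $\tau=1/\beta$. ∎

The proof fixes small constants $\gamma_2,\gamma_0,\gamma_1$, then large constants $C_1,C_2$, then a large integer $K$, and finally a large integer $k_0$. Only $k_0$ depends on the prior. Unnamed constants $c,C$ depend only on $\tau$, except that in §6 and §7 factors multiplying $K$-dependent error terms may also depend on the fixed constants. The notation $o(1)$ refers to $K\to\infty$.

## 3 Bias introducing action sets

### 3.1 A tree of actions

Let $m(x)=\operatorname{sgn}(x)(1-e^{-2|x|})$. For $Z\sim\mathcal N(0,v)$, integration by parts gives
$$\Gamma(v):=\mathbb E[Zm(Z)]-v=v\,(2\mathbb Ee^{-2|Z|}-1).$$
So $\Gamma$ has one positive zero $v_*$, with $\Gamma>0$ before it and $\Gamma<0$ after it. Bounding the density of $Z$ gives $v_*\le2/\pi$. Set
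$$\Lambda=K^{10},\quad G=K^{30},\quad \kappa=K^{1/100},\quad \bar v=\tau^2v_*,\quad L=\tfrac12K^2\Lambda^2\bar v,\quad\lambda=e^{-L/2},$$
$$s_k=\lambda^k,\qquad\delta_k=\Lambda^{-k},\qquad\eta_k=s_k\delta_k,\qquad t_k=\eta_k^{-2}.$$

Each node $\nu$ of an infinite binary tree has a centre $u_\nu\in\mathbb R$ and a line, that is, an affine function $\ell_\nu$. The root has depth $1$, centre $0$ and line $0$. A node of depth $k$ has children $\nu\pm$ with
$$u_{\nu\pm}=u_\nu\pm s_{k+1},\qquad \ell_{\nu\pm}(u)=\ell_\nu(u)\pm\delta_k(u-u_\nu).$$
Its *block* is $I_\nu=[u_\nu-s_k,u_\nu+s_k]$, and the two endpoints are its *walls*. At these walls put
$$\psi=\ell_\nu+\eta_k,\qquad\omega=K\eta_k .$$
The point $u_\nu$ is a wall of both children, and the two definitions agree there. Let $\mathcal U$ be the closure of the set of walls, and extend $\psi$ and $\omega$ by continuity.

Along a branch $(\nu_k)$ the centres converge to a point $u_\infty$ and the lines to a line $\ell_\infty$. The *near wall* of $\nu_k$ is on the side of $\nu_{k+1}$, and the other one is the *far wall*. The *sibling block* at level $k$ is the block of the other child, with $u_{\nu_k}$ removed.

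**Lemma 1.** Let $|z|\le1$ and $\alpha\in[\frac12,2]$. Put $\psi_z=\psi+z\omega/(K\Lambda)$ and $\varphi=\psi+\alpha\omega$. Let $\nu$ have depth $k$.

(a) On $I_\nu\cap\mathcal U$ we have $\psi_z\ge\ell_\nu$. The function $\psi_z-\ell_\nu-\delta_k|u-u_\nu|$ is $C\delta_{k+1}$-Lipschitz there, and is $O(\eta_{k+1})$ at $u_\nu$.

(b) $\varphi$ is convex on $\mathcal U$. Apart from ties, a line $f$ has the maximizer of $f-\varphi$ at or beyond the wall $u_\nu\pm s_k$ exactly when $\pm(f'-\ell_\nu')>(1+\alpha K)(1+O(\lambda))\delta_k$.

(c) Along a branch, $\ell_\infty\le\varphi$, with equality at $u_\infty$. The difference $|\psi_z-\ell_\infty|$ is at most $C\eta_j$ on the walls of $\nu_j$, and at most $Cs_{j+1}\delta_j$ on the sibling block at level $j$.

(d) Let $\ell$ be $\ell_\infty$ or the line of a child of a branch node. Then $\psi_z\ge\ell$, except on the walls of the nodes $\nu_j$, where $\psi_z\ge\ell-C\eta_j/\Lambda$.

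*Proof.* The points of $I_\nu\cap\mathcal U$ are the two walls and the points of the children's blocks. On each child's block, the child's line equals $\ell_\nu+\delta_k|u-u_\nu|$. At the walls, $\psi_z$ differs from this function by $z\eta_k/\Lambda$. Summing over depths gives (a).

Relative to $\ell_\nu$, the chord of $\varphi$ from a wall to any inner point has slope $\pm(1+\alpha K)(1+O(\lambda))\delta_k$. Chords within the two children have slopes $\pm\delta_k+O(K\delta_{k+1})$. These slopes increase from left to right, which gives (b) and shows that $\ell_\infty$ supports $\varphi$.

The remaining claims follow from (a) and the bound $|\ell_\infty-\ell_{\nu_{j+1}}|(u)\le C\delta_{j+1}(|u-u_{\nu_j}|+s_{j+1})$. This bound also holds with any descendant line of $\nu_{j+1}$ in place of $\ell_\infty$. ∎

### 3.2 The instance and its posterior

Let $d=2G+2$. Write $\Theta=(p,r,h_1,\dots,h_G)$, where each $h_i$ is a line given by its two coefficients. Viewed as linear functions of $\Theta$, the actions are
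$$0,\qquad -p,\qquad -r,\qquad \frac{p-2r}3,\qquad h_i(u)-r\psi(u)-p\,\omega(u)\quad(i\le G,\ u\in\mathcal U).$$
The true parameter has $p=1$ and all other coordinates zero. The fourth action has mean reward $1/3$, and every other action has mean reward at most $0$. We will show that the samples can keep $p\approx r\approx1$ forever, so that the fourth action is never played.

The actions with index $i$ form *group* $i$. The *value* of an action is its reward under the current sample. Since $0\in\mathcal X$, the played value is nonnegative.

**The first rounds.** Put $N_0=Gk_0$ and fix a node of depth $k_0$. Consider the following opening, of total length $T_0$:

- $-r$ is played $N_0$ times, with each noise within $1/T_0$ of $-1$;
- $-p$ is played $N_0K^2\Lambda^2$ times;
- in each group, both walls of the fixed node are played $\lceil t_{k_0}\rceil$ times.

In the last two items each noise is within $1/T_0$ of $0$. Each of these actions is the unique maximizer on an open set of parameters, so this opening has positive probability. We condition on it from now on.

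**One group.** Let $n$ be the number of past plays of a group. Let $\bar u$ be their mean, and put $v=\sum(u-\bar u)^2$ and $V_k=v\delta_k^2$. For a line $f$ write
$$\|f\|^2=\sum_{\text{plays}}f(u)^2=nf(\bar u)^2+vf'^2 .$$
Then $f(u)^2\le\|f\|^2\operatorname{lev}(u)$, where $\operatorname{lev}(u)=1/n+(u-\bar u)^2/v$. Let $f_z$ and $\hat\varepsilon$ be the least-squares lines of $\psi_z$ and of the noise. Put $\zeta=\|\hat\varepsilon\|$.

Let $P_t$ be the law of $\tilde\Theta_t$ given the past, and let $Q_t$ be the posterior under the flat prior. Put $q=K\Lambda(p-1)$. Under $Q_t$, given $(r,q)$, the groups are independent and
$$f:=h_i/r=f_z+(\hat\varepsilon+\xi)/r,\qquad z=q/r. \tag{1}$$
Here $\xi$ is a standard Gaussian line for the norm $\|\cdot\|$. The value of the point $u$ is $r(f-\varphi)(u)$, with $\alpha=p/r$.

**The shared coordinates.** Let $e_1$ and $e_2$ be the residual vectors of $\psi$ and $\omega/(K\Lambda)$ after fitting lines. Put $D_{ab}=\langle e_a,e_b\rangle$ and $N_a=\langle e_a,\varepsilon\rangle$. With these summed over groups, $(r,q)$ is Gaussian under $Q_t$ with precision $H=N_0I+D$, and its mean satisfies
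$$H(\hat r,\hat q)^\top=(N_0-N_1,\,-N_2)^\top+O(1).\tag{2}$$
Let $\rho_a$ be the residual of a new play under the previous fit. The usual least-squares recursion gives
$$\Delta D_{aa}=\frac{\rho_a^2}{1+\operatorname{lev}(u)},\qquad \Delta N_a=\frac{\rho_a(\varepsilon-\hat\varepsilon(u))}{1+\operatorname{lev}(u)}.\tag{3}$$

Informally, at each level a group follows the sign of its estimated slope until it commits to one child. That child is correlated with the earlier noise. The resulting evidence about $r$ has mean proportional to $\Gamma(r^2v_*)$, which makes $r=1$ a stable equilibrium.

## 4 The typical event

Let $\sigma_k$ be the first time from $T_0$ on at which a group has $V_{k-1}\ge\kappa^4$. For each group, level $k\ge k_0$ and $y\in\{1,2,4,\dots\}$, consider these *deviation events*:

1. The group's noise sum moves by more than $\sqrt{yN}$ while $n$ runs through a dyadic interval $[N,2N]$ meeting $[t_k,t_{k+1}]$.
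2. The martingale $\sum\frac n{n+1}(u-\bar u)\varepsilon$ moves by more than $\sqrt{yN}$ while $v$ runs through a dyadic interval $[N,2N]$ meeting $[\delta_k^{-2},\delta_{k+1}^{-2}]$.
3. Between $\sigma_k$ and $\sigma_{k+1}$, the martingale part of some $N_a$ in (3) moves by more than $y$ times one plus its accumulated conditional variance.
4. An episode with parameters $(k,\mu)=(k,y)$ is exceptional. Episodes are defined in the proofs of Lemmas 6 and 7.

Each has conditional probability at most $Ce^{-cy}$. Let $Y_k$ be the largest $y$ for which a level-$k$ event occurs, and let $Y_k=1$ if none does. Define
$$M_k=C_1\Lambda^2+\sup_j\big(Y_j^{10}-|j-k|^{1/2}\big).$$
Thus $Y_k\le M_k^{0.1}$ and $|M_j-M_k|\le|j-k|^{1/2}$. In particular, $M_j\le2M_k$ within distance $M_k^2$ of $k$. Call $k$ *regular* if $M_k\le2C_1\Lambda^2$ and $Y_j\le\kappa$ for $|j-k|\le\Lambda^{10}$.

**Lemma 2.** For large $k_0$, the following hold together with probability at least $1/2$.

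(T1) $M_k\le\log^{11}(k+k_0)$ for all $k$, and $M_{k_0}\le2C_1\Lambda^2$.

(T2) For every interval $I\subset[k_0,k]$, the sum of $M_j^5$ over irregular $j\in I$ is at most $|I|/K+k^{2/3}$. Each sequence of bounded martingale differences in Lemma 7 has sum at most $k^{2/3}$ over $I$, in absolute value.

(T3) For the event sequences $E,F$ and numbers $\gamma$ used below at level $k\ge k_0/2$, and all $T$,
$$\#\{t\le T:E_t\text{ occurs},\ P_t(E_t)\le\gamma P_t(F_t)\}\le4\gamma\big(\#\{t\le T:F_t\text{ occurs}\}+\sqrt{t_k}\big)+\sqrt{t_k}.$$

(T4) None of the events $\max_i\|\xi_i\|>\log t$, $|\varepsilon_t|>\log t$ and $|(r,q)-(\hat r,\hat q)|>1/K$ occurs in a round where its conditional probability is at most $t^{-2}$.

Only rounds after $T_0$ are counted. The proof is in Appendix A, and we work on this event.

The *branch of a group* follows, at each node, the child whose block has more plays, not counting the shared wall. In a tie it keeps its previous choice. Along any path, define the weights
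$$w_k=\eta_k^2\,\#\{\text{plays at walls of }\nu_k\},\qquad a_k=(s_{k+1}\delta_k)^2\,\#\{\text{plays in the sibling block}\},$$
$$o_k=a_k+\eta_k^2\,\#\{\text{plays at the far wall of }\nu_k\}.$$
A group is in *window* $l$ if $V_{l-1}>M_{l-1}/K$ and $V_l\le M_l/K$. We prove the following statements by induction on $t$.

**(I1)** We have $|\hat r-1|\le0.01$, $|\hat q|\le\gamma_2$ and $H\succeq K^4\log t\cdot I$. The estimate $(\hat r,\hat q)$ has moved by at most $(\log t)^{-1/3}$ since any time in $[\max(T_0,te^{-\sqrt{\log t}}),t]$.

**(I2)** Every group has $w_k+a_k\le M_k$ for all $k$. If it is in window $l$, then $t\le t_le^{C_2KM_l}$.

Both hold at $T_0$. Suppose they hold before time $T$. One more play can switch a branch at level $k$ only when the two counts are equal. The switch preserves $a_k$ and adds at most $M_k/\Lambda^2+1$ to the deeper weights. So (I2) holds at $T$ with $2M_k$ and $2C_2$ in place of $M_k$ and $C_2$.

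From now on, "the branch" means the branch at time $T$. The weakened bounds hold for it at all earlier times.

## 5 Each group settles on a branch

In this section $M=M_l$, where $l$ is the group's window, unless stated otherwise.

**Lemma 3.**

(a) For any path $\nu_1,\dots,\nu_j$,
$$|f_z'-\ell_{\nu_j}'|\le C\delta_j(1+b_j/V_j),\qquad\text{where } b_1=w_0=0,\quad b_{j+1}=(b_j+o_j+w_{j-1}/\Lambda^2)/\Lambda .$$

(b) We have $n\ge cMt_{l-1}/K$ and $\|f_z-\ell_\infty\|\le C\sqrt{KM}$. For $\ell$ as in Lemma 1(d), $\sqrt n\,(f_z-\ell)(\bar u)\ge-C\sqrt M/\Lambda$.

(c) We have $\zeta^2\le CYh$, where $Y=\max_{|j-l|\le M^2}Y_j$ and $h=1+L^{-1}\log(n/t_{l-1})$.

*Proof.* (a) The fitted slope is the average of the chord slopes over pairs of plays, with weights $(u-u')^2/(nv)$. Consider a pair whose deepest common block on the path is $I_{\nu_i}$.

If $i=j$, the chord slope is within $C\delta_j$ of $\ell'_{\nu_j}$. If $i<j$ and the pair joins the near wall to an inner point, the error is at most $C\delta_{i+1}$. Such pairs have total weight at most $\min(1,Cw_i/V_i)$. All other pairs at level $i$ have error at most $C\delta_i$ and total weight at most $Co_i/V_i$. Summing over $i$ gives (a).

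(b) By (I2),
$$\frac M{2K\delta_{l-1}^2}\le v\le\sum(u-u_\infty)^2\le \frac{CM}{\delta_{l-2}^2}+Cns_{l-1}^2 ,$$
which gives the bound on $n$. Since $b_l\le CM/\Lambda$, part (a) gives $\sqrt v\,|f_z'-\ell_\infty'|\le C\sqrt{KM}$.

For the height, split the plays into the classes of Lemma 1(c). A class with scale $g\in\{\eta_j,s_{j+1}\delta_j\}$ has at most $\min(n,2M_j/g^2)$ plays. It contributes at most $C\min\big(g\sqrt n,\ M_j/(g\sqrt n)\big)$ to $\sqrt n\,|f_z-\ell_\infty|(\bar u)$. These terms decay geometrically away from a level within distance $M$ of $l$, so they sum to at most $C\sqrt M$. With Lemma 1(d), the same sum gives the one-sided bound.

(c) Let $S_n$ be the noise sum and $W=\sum(u-\bar u)\varepsilon$, so that $\zeta^2=S_n^2/n+W^2/v$. A new play changes $W$ by $\frac n{n+1}(u-\bar u)(\varepsilon-S_n/n)$. Summing over dyadic intervals, $S_n^2\le CYn$, and the martingale part of $W$ is at most $C\sqrt{Yv}$ in absolute value. Here and below, levels more than $M^2$ before $l$ give geometrically small terms.

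Let $u^\circ$ be a median play, so $\sum(u-u^\circ)^2\le2v$. The remaining part of $W$ is at most
$$C\sqrt Y\sum_{i\le n}\frac{|u_i-u^\circ|}{\sqrt i}\le C\sqrt Y\sum_js_j\sqrt{n_j}.$$
Here $n_j$ counts the plays with $|u-u^\circ|\in[s_j/2,4s_j]$, and these ranges contain all nonzero distances in $\mathcal U$.

By (b) and (I2), $u^\circ\in I_{\nu_{l-2}}$. So $n_j\le CM_jt_j$ for $j\le l-3$, and those terms sum to at most $\sqrt v$. The same holds for the terms with $j\ge l+Ch$, because $n_j\le n$. Cauchy–Schwarz bounds the other $O(h)$ terms by $C\sqrt{hv}$. ∎

**Removing the prior.** Call a sample *central* if $|(r,q)-(\hat r,\hat q)|\le(\log t)^{-1/3}$ and all $\|\xi_i\|\le\log t$. By Lemma 3 and (I1), central samples lie in a set of vanishing diameter inside a fixed compact set. For large $k_0$, the ratio $dP_t/dQ_t$ is therefore in $[\frac12,2]$ on that set. It is bounded everywhere by a constant depending on $\pi$. This has three consequences.

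- The events in (T4) never occur.
- An event depending only on the $\xi_i$, and contained in $\{\max_i\|\xi_i\|\le\log t\}$, satisfies $P_t\le3Q_t$.
- A sample is noncentral with probability at most $\exp(-(\log t)^{1/4})$.

Call a set of rounds *$k$-negligible* if it has at most $Ce^{-\kappa}t_k$ elements. By (T1) and (T3), the noncentral rounds before time $t_k\exp(M_k^{1.9})$ are $k$-negligible. Changing $(r,q)$ by $O((\log t)^{-1/3})$ changes the normalized quantities below by less than any fixed power of $1/M$. So we may regard $(r,q)$ as constant while treating one level.

**Lemma 4.** In (a) and (b), consider the rounds $t\le t_k\exp(M_k^{1.9})$.

(a) For $\eta\le\eta_k$, the played value is at least $\eta$ in at most $M_k^7/\eta^2$ rounds.

(b) Let $\eta_kM_k^{-20}\le\eta\le\eta_k$. The rounds in which $E_t$ occurs and $P_t(E_t)\le e^{-2\kappa}M_k^{-50}P_t(\text{value}\ge\eta)$ are $k$-negligible.

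(c) We have $\zeta^2\le M^{0.7}$.

(d) Let $\nu$ be a child of a branch node, of depth $j$ with $|j-l|\le2$. Then
$$P_t(\text{value}\ge\eta_j)\ge\exp\Big(-\tfrac12\big(r\sqrt v\,|f_z'-\ell_\nu'|+(K+C)\sqrt{V_j}+\zeta+C\sqrt M/\Lambda\big)^2\Big).$$

*Proof.* (a) After time $t_k$, every group is within $M_k^2/2$ windows of $k$, by (I2) and Lemma 3(b). Lemma 3(c) gives $\zeta^2\le CM_k^{1.1}$. At most $t_k$ rounds have some $\|\xi_i\|>M_k$.

In any other round, a played point has value at most $r(f-\ell_\infty)(u)\le CM_k\sqrt{\operatorname{lev}(u)}$. If this is at least $\eta$, then either $n\le CM_k^2/\eta^2$, or the play raises $\log v$ by $c\eta^2/M_k^2$. The total rise of $\log v$ is at most $CM_k^2\log\Lambda$. Sum over the $G\le M_k^{1.5}$ groups.

(b) This follows from (a) and (T3).

(d) Take the wall of $\nu$ on the side opposite to $\bar u$, so that it is at distance at least $s_j$ from $\bar u$. Suppose $f(\bar u)\ge\ell_\nu(\bar u)$ and $f$ is tilted towards that wall by $(\alpha K+C)\delta_j$ relative to $\ell_\nu$. Then the wall has value at least $\eta_j$. Thus the event contains a half-plane of $\xi$, and (1) and Lemma 3(b) bound its distance from the origin.

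(c) Choose $j=l+O(\log M)$ so that $V_j\le1$ throughout window $l$. At most $CMt_j$ plays lie outside the interior of $I_{\nu_j}$. At most $t_l$ rounds have $\|\xi\|>K\sqrt M$.

Take any other central sample that causes a play in the group. Tilt it about $\bar u$ by $CK\delta_j$, in the direction used in (d). This gives value at least $\eta_j$ and changes the Gaussian density by a factor of at most $e^{CK^2\sqrt M}$. By (T3) and (a), the window contains at most $t_le^{CL\sqrt M}$ plays of the group. Summing over windows gives $h\le C\sqrt M$ in Lemma 3(c). ∎

**Lemma 5.** The time bound in (I2) holds at $T$, and $w_k\le\gamma_1M_k$. In a window $l\ge k+2$, at most $e^{-\kappa(l-k)}t_k$ plays of the group fall outside $I_{\nu_{k+1}}$.

*Proof.* In window $l$, Lemmas 3(b) and 4(d) give $P_t(\text{value}\ge\eta_l)\ge e^{-CKM}$. By Lemma 4(a) and (T3), the window lasts at most $t_le^{CKM}$ rounds. Summing over earlier windows gives the time bound, for a constant $C_2$ depending only on $\tau$.

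Leaving $I_{\nu_{k+1}}$ requires $|f'-\ell_\infty'|\ge\delta_k$. In a window $l\ge k+2$ this forces
$$\|\xi\|^2\ge c\Lambda^{2(l-k-1)}M_l/K .$$
That is far larger than $\log(t/t_k)\le2L(l-k)+2C_2KM_l$, so (T3) gives the last claim. If $l>k+\sqrt k$, it contradicts $\|\xi\|\le\log t$, and there are no such plays.

In windows up to $k+1$, all but $2t_k$ rounds satisfy $\|f-\ell_\infty\|^2\le C(L+C_2KM_k)$. A play at a wall $u$ of $\nu_k$ has nonnegative value, so $(f-\ell_\infty)(u)\ge K\eta_k/3$. If that wall has already been played $N$ times, then $\|f-\ell_\infty\|^2\ge NK^2\eta_k^2/9$. Hence
$$w_k\le C\Lambda^2+CC_2M_k/K\le\gamma_1M_k$$
once $C_1$ and $K$ are large. ∎

To finish (I2), we must exclude a long tie between two children.

**Lemma 6.** We have $a_k\le M_k/10$.

*Proof.* By Lemma 5, only windows up to $k+1$ matter. The opening plays cannot lie in a sibling block at a level below $k_0-1$, since that would violate the weakened (I2).

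Put $\nu=\nu_k$ and $M=M_k$. Measure $u-u_\nu$ in units of $s_{k+1}$, and heights above $\ell_\nu$ in units of $s_{k+1}\delta_k$. Give each play weight $w=(s_{k+1}\delta_k)^2$. All sums, including $n$, are now weighted. Write $g=\psi_z-\ell_\nu$ and $V=V_k$.

There are three kinds of plays:

- *middle* plays, with $u=0$;
- *side* plays, with $|u|=2$ or $|u|=1+O(\lambda)$;
- *outer* plays, with $|u|\ge1/(2\lambda)$.

For the first two kinds, $g=|u|+O(1/\Lambda)$. For the outer plays, Lemma 5 and (I2) give $\sum(u^2+|ug|)\le C\gamma_1M$.

Let $A_\pm=\sum u^2$ over the side plays of each sign. Let $\mu$ be a power of two in $(M/200,M/100]$. It suffices to show that $\min A_\pm$ never reaches $3\mu$.

*Step 1: the lighter side is played only during a tie.* Suppose that $\mu\le A_-\le\min(A_+,3\mu)$. Then $V\ge c\mu$. Let $y$ be the slope of $f_z$ and let $\beta=f_z(0)$.

Use the chord average from Lemma 3(a), and consider the sum of $(u-u')^2(\text{chord slope}+\frac12)$. Let $a$ be the weight of the negative side plays.

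- Pairs with a middle play contribute a nonnegative amount, because $A_-\le A_+$.
- Pairs of negative side plays contribute at least $-a^2/8$.
- Pairs of opposite signs contribute at least $3a^2/8$.

The neglected terms change $y$ by $O(\gamma_1)$. Hence $-0.6\le y\le1.1$. By Lemma 1(b), a negative side play requires
$$\|\xi\|\ge r\sqrt V(1+y-CK/\Lambda)-\zeta .$$

If $\beta\ge K^{-3}$, the middle point has value at least $\eta_{k+1}$ with probability at least $ce^{-C\zeta^2}$. If $y\ge\gamma_0$, apply Lemma 4(d) to $\nu+$. In both cases a negative side play has probability at most $e^{-c\gamma_0V}P_t(\text{value}\ge\eta_{k+1})$. By Lemma 4(b), such plays have total weight $o(1)$.

In the remaining case, the identity $n\beta=\sum(g-yu)$ gives $A_++A_-\le CK^{-3}n$. Consequently
$$y=\frac{A_+-A_-}{A_++A_-}+O(\gamma_1),$$
so $A_+\le(1+3\gamma_0)A_-$ and $n\ge K^2\mu$.

Now suppose that $\min A_\pm$ reaches $3\mu$. Let $T_1$ be the first time with $\min A_\pm\ge\mu$ and $n\ge K^2\mu$. Then $\min A_\pm\le\mu+1$ at $T_1$. Let $T_2$ be the time at which the minimum reaches $2\mu$. On $[T_1,T_2]$ the ratio of the two sides is at most $1+4\gamma_0$, since otherwise the minimum would stop growing. So on this interval
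$$V\asymp\mu,\quad|y|\le C\gamma_0,\quad|\bar u|+|\beta|\le C(\mu/n+1/\Lambda),\quad K^2\mu\le n\le C\gamma_1\Lambda^2\mu .$$
The last bound holds because the middle point is a wall of $\nu_{k+1}$.

*Step 2: the odds of the two sides.* Freeze $(r,q)$ at its estimate at $T_1$, and let $Q_t^\circ$ be the law (1). Let $F_\pm$ be the event that $f-\varphi$ has a positive maximum at some $\pm u>0$. Put
$$X=\log\big(Q_t^\circ(F_+)/Q_t^\circ(F_-)\big).$$

Let $e=\mu/n+1/\Lambda+\zeta/\sqrt n\le CK^{-2}$, and let $x$ be the deviation of $f(\bar u)$ from its mean. Then
$$\{x\ge0,\ f'\ge1+Ce\}\subset F_+\subset\{f'\ge1-C(e+|x|)\}.$$
The variables $x$ and $f'$ are independent, with precisions $r^2n$ and $r^2V$. Comparing Gaussian tails gives
$$Q_t^\circ(|x|\ge s\mid F_+)\le C\mu\exp\big(-cns^2+C\mu(s+e)\big),$$
and the same holds for $F_-$. The same comparison for $f'$ then yields
$$\mathbb E[f(0)^2\mid F_\pm]\le C\Big(\frac1{\Lambda^2}+\frac\mu{K^2n}\Big),\qquad\mathbb E[(f'\mp1)^2\mid F_\pm]=o(1),\qquad|X|\le C\gamma_0\mu.\tag{4}$$

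Requiring the value to exceed $\mu^{-5}$, or using another central $(r,q)$, changes $Q_t^\circ(F_\pm)$ by a factor $1+o(1)$. Indeed, the modified event lies between two translates of $F_\pm$ by lines of norm at most $\mu^{-3}$. This is true apart from outer maximizers, which have probability at most $e^{-cK^2\mu}$.

Call a round *blocked* if, with $Q_t$-probability above $1/2$, another group has value at least $\mu^{-5}$. A side play has probability at most $e^{-c\mu}$. So by Lemma 4(b), side plays in blocked rounds have weight $o(1)$. In every other round, conditional independence of the groups shows that the two sides are played with probabilities $\asymp Q_t^\circ(F_\pm)$.

*Step 3: a tie is unstable.* In the original units, a play multiplies the density of $f$ by a constant times $\exp\big(rf(u)(rg+\varepsilon)-r^2f(u)^2/2\big)$, with $f$ measured from $\ell_\nu$. Given $F_\pm$, $f(u)$ is of order at most $\delta_k$ in these units, so we can expand to second order.

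Return to the rescaled units. Let $f_\pm$ and $\mathrm{Var}_\pm$ be the mean and variance of $f(u)$ given $F_\pm$. Up to errors $O(w\delta_k(1+u^2))$, the increment of $X$ has mean and variance
$$wr^2\Big[(f_+-f_-)g-\tfrac12(f_+^2-f_-^2)+O(\mathrm{Var}_++\mathrm{Var}_-)\Big],\qquad wr^2\tau^2(f_+-f_-)^2 .$$
By (4), the absolute means and the variances sum to at most $C\gamma_1\mu$ over the middle and outer plays. For a side play they are $2wr^2u|u|$ and $4wr^2\tau^2u^2$, up to factors $1+o(1)$.

Condition on a side play in an unblocked round. The increment of $X$ then has variance at least $cw$ and mean $O(w)$. By Step 2, once $|X|$ exceeds a constant $x_0$, the mean has the sign of $X$ and size at least $cw$.

Take a smooth, even, convex $\chi\ge0$ with $\chi(0)=0$, bounded derivatives, and $\chi'(x)=B\sinh(Bx)$ on $[-x_0,x_0]$. If the constant $B$ is large, each such play raises $\chi(X)$ by at least $w$ in expectation. This is a smoothed form of Tanaka's formula. Hence
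$$\chi(X_{T_2})\ge c\mu-C\gamma_1\mu+\mathcal M,$$
where $\mathcal M$ is a martingale with conditional variance at most $C\mu$. Its increments are centred given the past and the kind of play, including the point played if it is not a side play. We may clip the increments of $\chi(X)$ at $\pm1$, by (T4). For small $\gamma_0$ and $\gamma_1$, (4) forces $\mathcal M\le-c\mu/2$.

To define this event without reference to $M$, start *episode* $(k,\mu)$ when some node of depth $k$ first satisfies the conditions defining $T_1$. End it when $V_k\ge\Lambda\mu$ or (I1) fails. Call it *exceptional* if $\mathcal M$ reaches $-c\mu/2$ with conditional variance at most $C\mu$.

By (I2), only $\nu_k$ can start this episode. We have shown that it is exceptional, so $Y_k\ge\mu$. This contradicts $Y_k\le M^{0.1}$. ∎

This proves (I2) at time $T$.

## 6 The bias created at one level

Let $\Delta$ denote the change in one group's statistics between $\sigma_k$ and $\sigma_{k+1}$. At every level, and over any part of this interval,
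$$|\Delta D_{ab}|+|\Delta N_a|\le M_k^4.\tag{5}$$
To see this, note that $\Delta D_{11}$ is at most $\|f_0-\ell_\infty\|^2$ at the start plus $\sum(\psi-\ell_\infty)^2$ over the interval. This is at most $CM_k^2$, by (I2) and Lemmas 3(b) and 5. The same argument applies to $D_{22}$. For $N_a$, use (3), the third deviation event, and Cauchy–Schwarz with $\sum\operatorname{lev}/(1+\operatorname{lev})\le\Delta\log(nv)\le CM_k^2$.

At regular levels we need much more. Write $A_k\simeq B_k$ if each of $\pm(A_k-B_k)$ is at most $o(1)$ plus the $k$th term of a martingale difference sequence bounded by $K^2$. These sequences are defined at all levels.

**Lemma 7.** Let $k\ge k_0+5$ be regular, and suppose the group has left window $k+1$. Let $(r,q)$ be the estimate at $\sigma_k$. Then
$$\Delta D_{11}\ge\bar v-o(1),\qquad\Delta D_{22}=\bar v+o(1),\qquad\Delta N_2\simeq0,\qquad\Delta D_{12}\simeq d_k,$$
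with $|d_k|\le\frac2\pi\gamma_2\bar v$, and
$$-\frac r{\tau^2}(\Delta N_1+r\Delta D_{11})\simeq\Gamma(r^2v_*)+O(\gamma_2).\tag{6}$$

*Proof.* Near level $k$ we have $M\le C\Lambda^2$, and Lemma 3(c) gives $\zeta^2\le C\kappa$.

Let $j\in\{k-2,k-1,k\}$. At level $j$, measure $u-u_{\nu_j}$ in units of $s_j$. Measure noise, and heights above $\ell_{\nu_j}$, in units of $\eta_j$. Give each play weight $\eta_j^2$. Write $g=\psi_z-\ell_{\nu_j}$ and $V=V_j$. The walls are at $\pm1$; let $A_\pm$ be their weights.

Inner points have $|u|+|g|\le C\lambda$. Until the end of window $j$ we have $n\le e^{C_2KM}\le\lambda^{-1/2}$, so inner plays add only $O(\lambda^{1/2})$ to $\sum(|u|+|g|)$.

*Step 1: timing.* Suppose $V\le(1-K^{-1/3})\bar v$ in window $j$. Since $KM=O(L/K)$, Lemmas 3(b) and 4(d) give
$$P_t(\text{value}\ge\eta_{j-1})\ge\exp\big(-L(1-K^{-1/3}/2)\big).$$
By Lemma 4(a) and (T3), $V$ passes this threshold before time $t_j\exp(-K^{20})$.

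Suppose instead that $V\ge(1+K^{-1/3})\bar v$. By Lemma 1(b), a play outside the interior of $I_{\nu_{j-1}}$ has probability at most $\exp(-L(1+K^{-1/3}/2))$. Window $j$ ends by time $t_je^{C_2KM}$, so such plays are $(j-1)$-negligible. Lemma 5 covers later windows.

*Step 2: sign feedback.* Consider windows up to $j+1$, with $V\ge\max(\bar v/2,b_j/\kappa)$. Lemma 3(a) gives $|f_z'|\le C\kappa$, so a wall play has probability at most $e^{-cK^2V}$.

If $n\le K^{100}$, Lemma 3(b) shows that $u_\infty$ has value at least $K^{-50}$ with probability at least $e^{-C\kappa^2V}$. By Lemma 4(b), these wall plays are $j$-negligible.

If $n>K^{100}$, call the level *pinned*. Then $|\bar u|\le K^{-70}$, the mean of $f(\bar u)$ is $O(K^{-49})$, and $V\le CK^{39}$. Let $y$ now be the mean of $f'$, including the noise, and let $\theta=1+\alpha K$.

The wall $-1$ requires $f'\le-\theta(1+O(\lambda))$. The wall $+1$ has value at least $K^{-50}$ if $f'\ge\theta+K^{-48}$ and $f(\bar u)$ exceeds its mean. If $Vy\ge K^{-1/2}$, the ratio of these two probabilities is at most $e^{-c\sqrt K}$. Lemma 4(b) and symmetry give:

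> Outside a $j$-negligible set, walls are played only while the level is pinned, and the wall played has the sign of $y$ unless $|Vy|<K^{-1/2}$.

While the level is pinned in window $j$,
$$rVy=\sum u(rg+\varepsilon)+O(K^{-10}).\tag{7}$$

*Step 3: commitment.* Let $\mu$ be a power of two that is a large constant times $b_j+\kappa$, with $b_j$ evaluated at $T$. Note that $b_j\le C\Lambda$. We claim that $\min A_\pm<3\mu$ in window $j$.

The sum $X$ in (7) equals
$$r(A_+-A_-)(1+O(1/\Lambda))+O\big(b_j+\kappa+\sqrt{\kappa(A_++A_-)}\big).$$
Suppose the claim fails. As in Step 1 of Lemma 6, sign feedback forces $|X|\le C\gamma_0\mu$ while the level is pinned and $\min A_\pm$ grows from $\mu$ to $2\mu$.

Apart from a negligible set, each wall play pushes $X$ away from zero when $|X|\ge1$. Other plays contribute drift and variance $O(b_j+\kappa)$. So Step 3 of Lemma 6 applies to $\chi(X)$.

The corresponding episode starts when a node of depth $j$ first has $\min A_\pm\ge\mu$ and $n>K^{100}$, and it ends as before. By (I2), that node is $\nu_j$. The episode is exceptional, contradicting $Y_j\le\kappa$.

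Let $\varsigma$ be the sign of the heavier wall when $V$ reaches $\kappa^2\mu$. Apply Lemma 3(a) to the child on that side. It gives $f_z'=\varsigma+o(1)$ for as long as the opposite wall and opposite child's block have $o_j\le4\mu$.

During that time, plays at the opposite wall are $j$-negligible, by Step 2. Plays in the opposite block have probability at most $e^{-cV}P_t(\text{value}\ge\eta_{j+1})$, by Lemma 4(d), so they are $(j+1)$-negligible. Thus $o_j\le4\mu$ persists through window $j+1$. At the end of that window, Lemma 3(b) identifies this child as $\nu_{j+1}$. With Lemma 5, we obtain $o_j\le C(b_j+\kappa)$.

The recursion for $b_j$ now gives, in turn,
$$o_{k-2}\le C\Lambda,\qquad b_{k-1}\le C,\qquad o_{k-1}\le C\kappa,\qquad b_k\le C\kappa/\Lambda,\qquad o_k\le C\kappa .$$

*Step 4: the increments.* Use the units and the sign $\varsigma$ of level $k$. By Steps 1 and 2, levels $k-1$ and $k$ are pinned at $\sigma_k$ and $\sigma_{k+1}$, respectively. Lemma 3(a) then gives $\|f_z-\ell_{\nu_{k+1}}\|\le C/\kappa$ at both times, for $z=0$ and $z=1$.

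Since $\zeta/\kappa=o(1)$, we may compute the increments up to $o(1)$ by summing over the new plays, with
$$e_1=\psi-\ell_{\nu_k}-\varsigma u,\qquad e_2=\omega/(K\Lambda).$$
By Steps 1 and 3 and Lemma 5, only two kinds of new plays contribute more than $o(1)$ to $\sum e_a^2$.

- At the near wall of $\nu_{k-1}$ we have $e_1=-\varsigma u$, $e_2=|u|$ and $g=z|u|$, up to factors $1+O(\lambda)$. By Step 1 and pinning, these plays have $\sum u^2=\bar v+O(K^{-1/3})$.
- At the walls of $\nu_k$ we have $e_1=1-\varsigma u$ and $e_2=1/\Lambda$.

Therefore, up to $o(1)$,
$$\Delta D_{11}=\bar v+4A_{-\varsigma},\qquad\Delta D_{22}=\bar v,\qquad\Delta D_{12}=\pm\varsigma\bar v,$$
where the sign $\pm$ is known at $\sigma_k$.

The node $\nu_k$ is also known at $\sigma_k$: it is the node of depth $k$ whose slope is closest to $f_0'$. Use that rule to define the martingales in this proof at every level, and stop each of them on leaving $[-K,K]$. On a regular level the stopping changes nothing, by the deviation bounds and the estimates of Step 5. This gives
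$$\Delta N_2\simeq0,\qquad-\Delta N_1\simeq\varsigma\sum u\varepsilon .$$

*Step 5: the mean.* With sums starting at $\sigma_k$, define
$$X=\frac r{\tau^2}\sum u(rg+\varepsilon),\qquad J=\frac{r^2}{\tau^2}(A_+-A_-),\qquad A=\frac{r^2}{\tau^2}(A_++A_-),\qquad v_0=r^2v_* .$$
Earlier plays contribute $o(K^{-1/2})$ to (7). Until $\sigma_{k+1}$, the quantities $|X|$, $|J|$ and $A$ are $O(\kappa^4)$.

Let $\sigma'$ be the time when $\sum u^2$ reaches $(1-2K^{-1/3})\bar v$. By Step 1, the walls of $\nu_k$ have negligible weight then. Gaussian martingale increments summed up to a fixed conditional variance are Gaussian, after splitting the last increment. Hence
$$X_{\sigma'}=Z\pm zv_0+o(1),\qquad Z\sim\mathcal N(0,v_0)\text{ given the past at }\sigma_k .$$

Put $U=m(X)(X+J)-2A$. We have $m'=2-2|m|$ and, away from zero, $m''=-2\operatorname{sgn}(x)\,m'$. So a play at the wall $u=\pm1$ gives $m(X)$ and $U$ the following drifts per unit of $A$, up to $O(\kappa^4/\Lambda)$:
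$$(u-\operatorname{sgn}X)\,m'(X),\qquad(u-\operatorname{sgn}X)\big[(X+J)m'(X)+2m(X)\big].$$
By Step 2, both vanish outside the zone $|X|\le CK^{-1/2}$, apart from negligible plays. In the zone the drifts are $O(\kappa^4)$.

The function $\sqrt{X^2+1/K}$ has drift at least $c\sqrt K$ in the zone and at least $-C$ elsewhere. So the weight spent in the zone is at most $CK^{-1/2}$ times the sum of $C\kappa^4$ and a martingale increment. Plays after $\sigma'$ that are not at the walls of $\nu_k$ contribute drift $O(\kappa^4K^{-1/3})$. It follows that
$$U_{\sigma_{k+1}}\simeq\mathbb E\big[(Z\pm zv_0)\,m(Z\pm zv_0)\big],\qquad m(X_{\sigma_{k+1}})\simeq\mathbb E\,m(Z\pm zv_0).$$
To keep these differences bounded, truncate $Z$ at $\pm\kappa$, which changes the expectations by $o(1)$.

At $\sigma_{k+1}$ we have $\varsigma X\ge c\kappa^4$, so $m(X)=\varsigma$ up to an exponentially small error. By Step 4, the left side of (6) is
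$$\simeq\varsigma(X-J)-v_0-(2A-2\varsigma J)+O(\gamma_2)=U_{\sigma_{k+1}}-v_0+O(\gamma_2)+o(1).$$
This proves (6). Finally, $m$ is odd and $\int m'=2$, so
$$|\mathbb E\,m(Z\pm zv_0)|\le\frac{2|z|v_0}{\sqrt{2\pi v_0}}=|q|\sqrt{2v_*/\pi}\le\tfrac2\pi\gamma_2 .$$
This gives the bound on $d_k$. ∎

## 7 Combining the groups

**Proof of Theorem 1.** It remains to verify (I1) at time $T$. Let $t_k\le T<t_{k+1}$. By (I2), Lemma 3(b) and (T1), every group is within a polylogarithmic number of windows of $k$.

Sum Lemma 7 over levels and groups. Use (5) and (T2) for the irregular and unfinished levels. With $B=\bar vG(k-k_0)$, and with errors $o(Gk)$,
$$D_{11}\ge B,\qquad D_{22}=B,\qquad|D_{12}|\le\tfrac2\pi\gamma_2B,\qquad N_2=0 .$$

*The precision.* These bounds give $H\succeq cGk\,I$. Since $\log T\le CLk$ and $G/L\asymp K^8$, we get $H\succeq K^4\log T\cdot I$.

*The movement of the estimate.* Over a time ratio $e^{\sqrt{\log T}}$, (5) shows that $D$ and $(N_1,N_2)$ change by at most $G\sqrt k\log^Ck$. By (2), the estimate moves by at most $k^{-1/2}\log^Ck$. This is below $(\log T)^{-1/3}$ for large $k_0$.

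*The coordinate $\hat q$.* By (2),
$$|\hat q|\le\frac{|N_2|+\hat r|D_{12}|+O(1)}{N_0+D_{22}}\le0.7\gamma_2+o(1)<\gamma_2 .$$

*The coordinate $\hat r$.* Suppose $\hat r<0.99$ at time $T$. Let $T'$ be the last earlier time with $\hat r\ge0.995$, and let $t_{k'}\le T'<t_{k'+1}$. Define
$$\Psi=0.01N_0-N_1-0.99D_{11}.$$
By (2), $\Psi=(\hat r-0.99)H_{11}+O(\gamma_2Gk)$ at all times up to $T$. Hence
$$\Psi_{T'}\ge cGk'-C\gamma_2Gk,\qquad\Psi_T\le C\gamma_2Gk .$$
Between these times $0.99\le\hat r\le0.995$, so $\Gamma(\hat r^2v_*)\ge c$. Since $\Delta D_{11}\ge0$, (6) and (T2) give
$$\Psi_T-\Psi_{T'}\ge cG(k-k')-(C\gamma_2+o(1))Gk .$$
For small $\gamma_2$ and large $K$, these three inequalities are incompatible. The case $\hat r>1.01$ is symmetric, because $\Gamma(r^2v_*)\le-c$ on $[1.005,1.01]$.

This closes the induction. On an event of positive probability, (I1) holds forever. By (T4), every sample after $T_0$ then has $r\ge0.98$ and $p\le1.01$. So the optimal action has negative value and loses to the action $0$. It is not played in the first $T_0$ rounds either, and every other action is suboptimal by at least $1/3$. ∎

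## A Auxiliary lemmas

We use the Azuma–Hoeffding inequality and Freedman's inequality [Fre75]. The latter states that a martingale with increments bounded by $b$ reaches $x$, while its conditional variance is at most $s$, with probability at most $\exp(-x^2/(2s+2bx))$.

**Proof of Lemma 2.** The first three deviation events have conditional probability at most $Ce^{-cy}$, by the exponential martingale for Gaussian noise. The fourth does too, by Freedman's inequality. Each group has $O(L)$ such events per level and value of $y$. So $\mathbb P(Y_k\ge y)\le K^{60}e^{-cy}$. A union bound gives $Y_k\le C\log k$ for all $k\ge k_0$, and also (T1), with probability close to one.

Fix a group, a type of event and $y$. The corresponding events are decided on successive time intervals. For episodes this holds because episode $(k,\mu)$ starts with $V_k\ge c\mu$ and ends by the time $V_k\ge\Lambda\mu$. Azuma's inequality and a union bound give, for all intervals $I\subset[k_0,2k]$,
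$$\#\{j\in I:Y_j\ge y\}\le K^{60}e^{-cy}|I|+k^{0.6}.$$
A level with $Y_j=y>\kappa$ makes at most $O(\Lambda^{10}+y^{20})$ levels irregular. Where it attains the supremum defining $M$, we have $M\le C_1\Lambda^2+y^{10}$. Summing over dyadic $y$ gives the first part of (T2). The second part is Azuma's inequality.

For any event sequence, let $N_T$ be its count and $\bar N_T$ the sum of its conditional probabilities. Both $\exp(N_T-2\bar N_T)$ and $\exp(\bar N_T/2-N_T)$ are supermartingales. So each instance of (T3) fails with probability at most $2\exp(-\sqrt{t_k})$.

Each instance used at level $k$ is specified by a group, a node of depth at most $2k$, and boundedly many parameters. In the units of that level, these parameters may be rounded to a grid of $e^{O(k)}$ values. Thus there are $e^{O(k)}$ instances, and a union bound proves (T3). This is why (T3) may be applied with a branch and with values $M_k$ that depend on the future.

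Finally, (T4) fails with probability at most $3\sum_{t>T_0}t^{-2}$. ∎
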